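# Lower Bounds for Recovery Formulas in Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The **MID** algorithm of Shpitser, Mohan and Pearl recovers a joint distribution from incomplete data by returning a formula in the observed probabilities. We prove two limits on this approach. Our formulas may use arbitrary real functions and arbitrary aggregates, but they have a fixed length and cannot refer to the names of states. First, we give a missingness graph on five variables, none completely hidden, whose joint distribution is recoverable, yet on which every formula has worst-case total variation error at least 1. Second, for every $d\ge1$ we give a graph on $3d+1$ variables on which **MID** succeeds and a formula with $d$ nested sums is exact, while every formula with fewer nested aggregates has worst-case error at least 1. Worst cases are taken over all finite state spaces and strictly positive distributions, with no uniform lower bound on response probabilities.

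## 1 INTRODUCTION

When entries of a data set are missing, the records that remain may misrepresent the population. The classical remedy assumes that data are missing at random (MAR) [13]. Missingness graphs [11] express many other assumptions, and raise the question of when the underlying distribution is *recoverable*, that is, determined by the distribution of the incomplete records.

Shpitser, Mohan and Pearl [14] approached this question with tools from causal inference. Their algorithm **MID** alternates between marginalizing and reweighting, which lets it exploit Verma constraints. They gave an example that uses every case of its recursion, and asked whether the algorithm is complete. It is not [2], and further procedures have followed [2, 4, 12, 16]. Each of them returns a finite formula that is valid for all state spaces.

We ask how far any procedure of this kind can go. We allow much more than sums, products and quotients: a formula may apply any real function, take maxima or medians, and solve estimating equations in a fixed number of unknowns. We also accept an approximate answer. Two lower bounds survive these concessions.

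* **MID** *cannot be completed by formulas.* There is a recoverable graph on five variables on which no formula has smaller worst-case error than one that ignores the data (Theorem 1). Two linear programs recover its joint distribution exactly.
* **MID** *cannot be flattened.* For each $d\ge 1$ there is a graph on which **MID** succeeds, $d$ nested sums give error 0, and $d-1$ nested aggregates do no better in the worst case than ignoring the data (Theorem 2).

Both bounds concern formulas that cannot refer to the names of states. The hard distributions are strictly positive, but have large state spaces and some small response probabilities. For the second family we also show that exact recovery needs depth $d$ when all response probabilities lie in $[1/3,2/3]$.

Section 2 fixes notation. Section 3 defines formulas and reviews earlier work. Sections 4 and 5 prove the two theorems, and can be read independently of each other. Section 6 discusses their scope.

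## 2 PRELIMINARIES

We use the conventions of [14]. The set $\mathbf O$ contains the fully observed variables, and $\mathbf M$ those that may be missing. Every variable $X$ has a finite state space $\mathfrak X_X$. Each $M\in\mathbf M$ has a binary *indicator* $R_M$ and a *proxy* $S_M$, which equals $M$ if $R_M=0$ and is blank if $R_M=1$.

A *missingness graph* is a DAG on these variables in which $S_M$ has parents $M,R_M$ and no children, and no indicator is a parent of a variable in $\mathbf O\cup\mathbf M$. We omit proxies when describing a graph.

A *law* is a strictly positive distribution of $\mathbf O$, $\mathbf M$ and the indicators that factorizes according to the graph. Its *target* is $p(\mathbf O,\mathbf M)$. Its *manifest* is the distribution of $\mathbf O$, the proxies and the indicators. A quantity is *recoverable* if, for every choice of state spaces, it is determined by the manifest.

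The *propensity* of $R_M$ is $p(R_M=0\mid \mathrm{pa}(R_M))$. The target is the probability of a complete record divided by the product of the propensities, evaluated with all indicators at 0.

A *positive combination* of finitely many vectors is a linear combination in which every coefficient is positive. We use the following elementary fact.

**(P)** Let $z$ be a positive combination of vectors that span a space $\mathcal U$. This remains true after a small perturbation of the vectors within $\mathcal U$. It also remains true after finitely many vectors of $\mathcal U$ are added to the list.

## 3 FORMULAS AND THEIR DEPTH

An *index* is a symbol that ranges over the state space of one variable in $\mathbf O\cup\mathbf M$.

**Definition 1 (formula)** *Formulas are built by finitely many uses of three rules.*

1. *The manifest probability that some indicators take given values, and that some observed variables and proxies equal given indices, is a formula of depth 0. So is the test for equality of two indices of the same variable.*
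2. *If $F_1,\dots,F_k$ are formulas and $f$ is any real function, then $f(F_1,\dots,F_k)$ is a formula. Its depth is the largest depth of an $F_i$.*
3. *Let $\mathbf y$ be a tuple of indices. Form the multiset of vectors $(F_1,\dots,F_k)$ obtained as $\mathbf y$ ranges over all its values. Any real function of this multiset is a formula, called an* aggregate*, in which $\mathbf y$ is bound. Its depth is one more than the largest depth of an $F_i$.*

*The functions in rules 2 and 3 may depend on the sizes of the state spaces.*

**Definition 2 (error)** *Let the free indices $\mathbf x$ of $F$ range over the states of $\mathbf X\subseteq\mathbf O\cup\mathbf M$. The* error *of $F$ at a law $p$ is*
$$\max_{\mathcal E\subseteq\mathfrak X_{\mathbf X}}\Big|\sum_{\mathbf x\in\mathcal E}F(\mathbf x)-p(\mathcal E)\Big|.$$
*The* worst-case error *is its supremum over all state spaces and laws.*

If $F$ returns a distribution, its error is the total variation distance, which is at most 1. Both theorems rest on the next lemma.

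**Lemma 1** *Let $p_1,\dots,p_q$ be laws on common state spaces, and let $\mathcal E_1,\dots,\mathcal E_q$ be disjoint events with $p_k(\mathcal E_k)\ge1-\epsilon$. Suppose that at each point of $\bigcup_k\mathcal E_k$, the value of $F$ is the same under all $q$ laws. Then $F$ has error at least $1-\epsilon-2/q$ at one of them.*

*Proof:* Let $e$ be the largest error, and assume $e\le1$. The sum of $F$ over each $\mathcal E_k$ is at least $1-\epsilon-e$. Its sum over their union is at most $1+e\le2$. □

### 3.1 EXAMPLES OF FORMULAS

The MAR expression $p(S_X=x\mid R_X=0,c)\,p(c)$ has depth 0. So does the formula of [11] for graphs without adjacent indicators. The Verma example in Section 6 of [14] is solved by a formula of depth 1.

A sum over indicators is an instance of rule 2. A sum over a proxy is a sum over an index plus one term for the blank. Hence every fixed expression in sums, products and quotients of manifest probabilities is a formula. This includes every output of **MID**, and the result of any finite do-calculus derivation.

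### 3.2 KNOWN RESULTS

The closest result to Theorem 1 is due to Kivva, Novik and Kiyavash [6]. They give a query that is determined by three marginals of a hidden variable model, but by no everywhere defined rational function of them. Their example has binary variables, and does not concern missing data or approximation. Like them, we use a linear system all of whose solutions give the same answer. This idea also appears in work on shadow variables [7].

For causal effects, Tikka and Karvanen [17] simplify the output of the **ID** algorithm, and Lodato, Hiranandani and Iyer [9] bound its nesting depth from above. Depth hierarchies are known for symmetric algebraic circuits [3].

Definition 1 is modeled on logics with aggregates [5], and Lemma 3 adapts the standard Hanf locality argument [8]. We also use response variables [1], alternating trees [15], and symmetrization to low-degree polynomials [10]. The main work lies in realizing hard instances as strictly positive laws. Every missingness pattern then occurs, and none of them may reveal the answer.

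## 4 A RECOVERABLE GRAPH WITH NO FORMULA

The graph $\mathcal G_\infty$ has $\mathbf O=\emptyset$ and $\mathbf M=\{A,B,C,D,E\}$.

| Vertex | Parents |
|---|---|
| $A,B,D,E$ | none |
| $C$ | $A,B,E$ |
| $R_E$ | $A$ |
| $R_B$ | $A,R_E$ |
| $R_D$ | $C,R_E$ |
| $R_C$ | $B,E,R_E,R_D$ |
| $R_A$ | $B,R_B,R_E,R_D,R_C$ |

### 4.1 RECOVERABILITY

As in the Verma example of [14], reweighting and then summing out $C$ makes $A$ and $B$ independent. Here the proof uses only the existence of the true weights. Any weights that produce the same independence serve equally well.

**Lemma 2** *The target is recoverable in $\mathcal G_\infty$.*

*Proof:* When $R_B=0$, all parents of $R_A$ are observed. Its propensity is therefore recoverable there, and dividing by it reveals $A$ on the event $R_B=0$.

Fix a value $r$ of $R_E$. Given $A$ and $R_E$, the indicator $R_B$ is independent of $(B,C,R_D,R_C)$. So we can recover both $p(a,r,R_B=0)$ and
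$$Q(a,b,c)=p(b,c,R_D=R_C=0\mid a,r).$$
Consider the linear program that asks for $w\ge1$ such that
$$\sum_c Q(a,b,c)\,w(c)\ \text{ does not depend on }a,\text{ for each }b.\tag{1}$$
It is feasible. Indeed, $w(c)=1/p(R_D=0\mid c,r)$ turns the sum into
$$p(b)\sum_e p(e)\,p(R_C=0\mid b,e,r,R_D=0).$$

The manifest contains the probabilities
$$p(a,c,r,R_B=1,R_A=R_C=R_D=0)=p(a,r,R_B=1)\sum_bQ(a,b,c)\,t(b),$$
where $t(b)$ is the relevant propensity of $R_A$. Multiply by any solution $w(c)$ of (1) and sum over $c$. The result is $p(a,r,R_B=1)$ times a positive constant, and $p(r,R_B=1)$ determines that constant. Doing this for both values of $r$ recovers $p(A,R_E,R_B)$, and with it the propensities of $R_E$ and $R_B$.

Finally, $R_B$ is a non-descendant of $R_C$ and of $R_D$. So the propensity of $R_C$ at $R_E=0$ can be read from records with $R_B=R_E=0$. Dividing by it gives $p(C,R_D,R_B=R_E=0)$, and hence the propensity of $R_D$ at $R_E=0$. □

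### 4.2 LOCAL FUNCTIONS

We will build laws in which solving (1) carries a weight from the middle of a long path to its ends. A formula sees only a bounded distance along the path.

Let $\Gamma$ be the undirected path with vertices $-N,\dots,-1,1,\dots,N$, in this order. For $\sigma=\pm1$, the marked path $\Gamma^\sigma$ carries four distinct marks. They sit on $-1$, on $1$, on $\mathrm{end}_0=\sigma N$ and on $\mathrm{end}_1=-\sigma N$. The *$r$-type* of a tuple of vertices is the isomorphism class of the marked subgraph induced on the vertices within distance $r$ of it, with the tuple distinguished.

We use $n$ paths at once, so from now on $\sigma\in\{\pm1\}^n$. A *location* is an element of $\Gamma^n$. A *link* is a pair $\ell=(v^0,v^1)$ of locations whose $j$th coordinates are equal or adjacent for every $j$. Each state will consist of a *label* from a finite set, together with nothing, a location, or a link, as the label dictates.

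A function of $\sigma$ and of some states is *$r$-local* if it is determined by

* the labels of the states, and
* for each $j$, the $r$-type in $\Gamma^{\sigma_j}$ of the tuple of $j$th coordinates of their locations.

In particular, a local function of states without locations does not depend on $\sigma$.

**Lemma 3** *Let an expression be built from 0-local functions by rules 2 and 3, binding at most $m$ locations. If $N\ge2\cdot3^m$, then it is $3^m$-local, whatever $n$ and the label sets are.*

*Proof:* If $N\ge2r+2$, each $r$-type of a single vertex occurs equally often in $\Gamma^{+1}$ and $\Gamma^{-1}$. To see this, reflect the vertices within distance $r$ of the ends and keep the others in place.

Suppose that tuples $\mathbf u,\mathbf u'$ in two marked paths have the same $(3r+1)$-type. We construct a bijection $z\mapsto z'$ of $\Gamma$ for which $(\mathbf u,z)$ and $(\mathbf u',z')$ have the same $r$-type. Within distance $2r+1$ of $\mathbf u$, use the given isomorphism. It preserves the $r$-types of single vertices, so the remaining vertices can be matched by $r$-type. Their $r$-neighborhoods neither meet nor touch that of the tuple, as required.

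Take the product of these bijections over the $n$ coordinates. Repeat this for each location bound by an aggregate, keeping labels fixed. Links are sent to links, so we obtain a bijection between the two multisets in rule 3 that preserves values. Thus each bound location changes the radius from $r$ to at most $3r+1$. Rule 2 does not increase the radius. □

### 4.3 A FAMILY OF LAWS

Fix $N$, $n$ and $\epsilon\in(0,1/2)$. We construct a law $p_\sigma$ for each $\sigma$. Positive constants $\gamma,\delta,\eta,\lambda,\mu$ are chosen in this order, each sufficiently small. None depends on $\sigma$, and $\gamma$ depends only on $N$.

**States.** Let $\mathfrak X_A=\{0,1\}^n$, $\mathfrak X_C=\{0,1\}\times\Gamma^n$ and $\mathfrak X_D=\{0,1\}$. Let $h$ be the location $(1,\dots,1)$. For a link $\ell$ and $a\in\mathfrak X_A$, let $\ell(a)$ be the location with $j$th coordinate $v^{a_j}_j$. Also put $\ell(*)=h$.

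The states of $B$ are of three kinds:

* the links;
* the *spikes* $(a',v)\in\mathfrak X_A\times\Gamma^n$;
* the *switches* $(a',k)\in\mathfrak X_A\times\{0,1\}$.

For a switch $b=(a',k)$, put $b(a)=(k,h)$ if $a=a'$, and $b(a)=(1-k,h)$ otherwise.

A state $e$ of $E$ is a link $\ell$ together with a label, which is an arbitrary map $\phi:\mathfrak X_A\to\{0,1\}\times(\mathfrak X_A\cup\{*\})$. Put $e(a)=(k,\ell(a'))$ when $\phi(a)=(k,a')$. Every map from $\mathfrak X_A$ into
$$\mathcal C_\ell=\{0,1\}\times\{\ell(a'):a'\in\mathfrak X_A\cup\{*\}\}$$
arises in this way.

**Mechanisms of $C$ and $R_D$.** Let $B,D,E$ be uniform, and put
$$\kappa(c\mid a,e)=(1-\eta)\,1[c=e(a)]+\eta/|\mathfrak X_C|.$$
If $b$ is a link or a spike, let $p(c\mid a,b,e)=\kappa(c\mid a,e)$. If $b$ is a switch, let
$$p(c\mid a,b,e)=\delta\,\kappa(c\mid a,e)+(1-\delta)\,1[c=b(a)].$$

Put $\omega_0(v)=\prod_j2^{\operatorname{sign}v_j}$ and $\omega_1=1/\omega_0$. Define $s_i(c)=p(R_D=i\mid c,R_E=1)$ by
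$$1/s_i(i,v)=1+\omega_i(v)/\delta,\qquad 1/s_i(1-i,v)=1+\delta\,\omega_i(v).$$
These satisfy $s_0+s_1=1$.

**The distribution to be concealed.** Under $\theta_\sigma$, the bits of $a$ are independent, and the odds that $a_j=1$ are $1+\gamma2^{\sigma_j}/S$, where $S=5N/2$.

For the next three lemmas fix $i\in\{0,1\}$, and write $s=s_i$ and $\omega=\omega_i$. A *table* is a real function on $\mathfrak X_A\times\mathfrak X_C$. Define the following tables.

* For a link $b=\ell=(v^0,v^1)$, let $J_b(a,c)=1[c=(i,\ell(a))]\,\sqrt{\omega(v^0)\omega(v^1)}\,/\,\omega(\ell(a))$.
* For a spike $b=(a',v)$, let $J_b(a,c)=1[a=a',\,c=(1-i,v)]$.
* Let $y(a,(i,v))=\prod_j(1+\gamma a_j1[v_j=\mathrm{end}_i])$ and $y(a,(1-i,v))=1$. In the $j$th factor, $\mathrm{end}_i$ is taken in $\Gamma^{\sigma_j}$.

These are 0-local, since the weight of a coordinate changes only across the marked middle edge.

Let $\mathcal U$ be the span of the $J_b$. The spikes show that $\mathcal U$ contains every table supported on the states $(1-i,v)$. The links with $v^0=v^1$ then show that it contains every table that does not depend on $a$.

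**Lemma 4** *The table $y(a,c)/\theta_\sigma(a)$ is a positive combination of the $J_b$.*

*Proof:* Consider coordinate $j$, and write $\omega$ for its factor of the weight. This factor sums to $S$ over $\Gamma$, and equals $2^{\sigma_j}$ at $\mathrm{end}_i$. For $a_j=0,1$ define a distribution on $\Gamma$ by
$$\nu_{a_j}(u)=\frac{\omega(u)\,(1+\gamma a_j1[u=\mathrm{end}_i])}{S+\gamma a_j2^{\sigma_j}}.$$

At $\gamma=0$ the two distributions coincide. They then have a coupling whose support is exactly the set of equal or adjacent pairs: put a small constant on adjacent pairs and the rest on the diagonal. Since $\Gamma$ is connected, signed measures on these pairs attain any two marginals of equal mass. So such a coupling also exists for small $\gamma>0$.

The product of these couplings is a positive distribution $\nu$ on links. Under $\nu$, the location $\ell(a)$ equals $v$ with probability
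$$\frac{y(a,(i,v))\,\omega(v)}{Y\,\theta_\sigma(a)},$$
where $Y$ does not depend on $a$ or $v$. Give the link $\ell$ the coefficient $Y\nu(\ell)/\sqrt{\omega(v^0)\omega(v^1)}$, and give the spike $(a',v)$ the coefficient $1/\theta_\sigma(a')$. □

The sums $\sum_vJ_b(a,(i,v))\,\omega(v)$ do not depend on $a$. The graph requires this kind of balance for the weight $1/s$ instead, so we correct the tables.

Define a linear map $\Lambda$ on functions of $c$ by $\Lambda f(1-i,v)=f(1-i,v)$ and
$$\Lambda f(i,v)=f(i,v)-\delta^2f(1-i,v)-\frac{1[v=h]}{\omega(h)+\delta}\sum_u\big(\delta f(i,u)+(\delta-\delta^3)f(1-i,u)\big).$$
Then $\Lambda=I+O(\delta)$. Substituting the definition of $s$ gives
$$\delta\sum_c\frac{\Lambda f(c)}{s(c)}=\sum_vf(i,v)\,\omega(v).\tag{2}$$
We apply $\Lambda$ to a table separately for each $a$. With $H=\sum_c1/s(c)$, put
$$K_b(a,c)=\begin{cases}\Lambda J_b(a,c)+\sqrt\delta&\text{for links and spikes,}\\ \delta+(1-\delta)\,H\,s(c)\,1[c=b(a)]&\text{for switches.}\end{cases}$$
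The functions $K_b(a,c)$ and $\Lambda y(a,c)$ are 0-local. For switches, note that $s$ is evaluated only at the location $h$.

**Lemma 5** *Every $K_b$ is positive, and $\sum_cK_b(a,c)/s(c)$ does not depend on $a$. The table $\Lambda y/\theta_\sigma$ is a positive combination of all the $K_b$.*

*Proof:* Positivity follows from $\Lambda=I+O(\delta)$. The second claim is immediate for switches, and follows from (2) for links and spikes.

For links and spikes, $\Lambda^{-1}K_b=J_b+\sqrt\delta\,\Lambda^{-1}1$ lies in $\mathcal U$ and tends to $J_b$ as $\delta\to0$.

For a switch, apply $\Lambda^{-1}$ to the function $s(c)1[c=b(a)]$. The result is supported on $(0,h)$ and $(1,h)$, because $\Lambda$ preserves the space of such functions. By (2), its value at $(i,h)$ is $\delta/\omega(h)$ for every $a$. Hence $\Lambda^{-1}K_b\in\mathcal U$ for switches too.

By Lemma 4 and (P), $y/\theta_\sigma$ is a positive combination of all the $\Lambda^{-1}K_b$. Now apply $\Lambda$. □

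The next lemma shows that selection on $E$ can produce each $K_b$.

**Lemma 6** *For every $b$ there is a positive function $\tau_b$ on $\mathfrak X_E$ with*
$$s(c)\sum_e\tau_b(e)\,p(c\mid a,b,e)=K_b(a,c).$$

*Proof:* Let $k$ be a positive table with $\sum_ck(a,c)=\bar k$ for all $a$. Assume that $k(a,c)$ does not depend on $a$ when $c$ is outside some $\mathcal C_\ell$. For small $\eta$, the table
$$k'=\frac{k-\eta\bar k/|\mathfrak X_C|}{1-\eta}$$
has the same properties. Let $g(c)=\min_ak'(a,c)>0$. We build a measure $\tau$ on $\mathfrak X_E$ in three steps.

1. The functions $k'(a,\cdot)-g$ are measures of equal mass on $\mathcal C_\ell$. Couple them independently to get a measure on maps $\mathfrak X_A\to\mathcal C_\ell$, and lift it to $\mathfrak X_E$.
2. Add a small constant at every $e$. By symmetry among the maps $\phi$, this adds the same function $g'<g$ to the marginal of every $e(a)$.
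3. For each $c$, add mass $g(c)-g'(c)$ at a state $e$ with $e(a)=c$ for all $a$.

Then $\tau>0$, and the marginal of $e(a)$ is $k'(a,\cdot)$. So $\tau$ has mass $\bar k$, and $\sum_e\tau(e)\kappa(c\mid a,e)=k(a,c)$.

For a link or a spike, use $k=K_b/s$. For a switch, use $k=1/s$, whose mass is $H$. □

**The remaining mechanisms.** Carry out the above for both values of $i$. When $R_E=1$ and $R_D=i$, give $R_C$ the propensity $\lambda\tau_b(e)/p(e)$. Then
$$p(c,R_D=i,R_C=0\mid a,b,R_E=1)=\lambda K_b(a,c),$$
$$p(R_D=i,R_C=1\mid a,b,R_E=1)=L_b(a):=\sum_cp(c\mid a,b)\,s(c)-\lambda\sum_cK_b(a,c).$$

For the switch $b=(a',1-i)$, the vector $L_b(a)$ is arbitrarily close to $1[a=a']$ when $\delta$ and then $\lambda$ are small. By (P), the vector $1/\theta_\sigma$ is a positive combination of all the $L_b$.

When $R_E=R_B=1$ and $R_D=i$, give $R_A$ the propensity $\mu\,t(b)/p(b)$. Here $t(b)$ is the coefficient of $K_b$ in Lemma 5 if $R_C=0$, and the coefficient of $L_b$ just obtained if $R_C=1$. Finally, let
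$$p(a,R_E=0)=p(a,R_E=1,R_B=0)=\epsilon2^{-n},\qquad p(a,R_E=R_B=1)=(1-2\epsilon)\,\theta_\sigma(a),$$
and let every propensity not yet specified be $1/2$. This defines a law $p_\sigma$ for $\mathcal G_\infty$.

**Lemma 7** *Every manifest probability of $p_\sigma$ is built from 0-local functions by rules 2 and 3. The number of bound locations is at most an absolute constant.*

*Proof:* It suffices to treat the entries of the manifest, since marginals are sums of entries. We ignore $S_D$, which contributes a constant factor.

If $R_E=0$, the other indicators are fair coins. The entries are constant multiples of sums of the 0-local function $p(c\mid a,b,e)$.

If $R_E=1$ and $R_B=0$, the entries are constant multiples of $K_b(a,c)$, of $L_b(a)$, or of their sums over $a$. The first sum in $L_b(a)$ depends only on $a$ and the label of $b$, so it is 0-local.

Let $R_E=R_B=1$. If $R_A=0$, then $\theta_\sigma$ cancels. The entry is $(1-2\epsilon)\lambda\mu\,\Lambda y(a,c)$ when $R_C=0$, and $(1-2\epsilon)\mu$ when $R_C=1$.

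The entries with $R_A=1$ are obtained by subtracting those just computed, summed over $a$, from
$$(1-2\epsilon)\sum_a\theta_\sigma(a)\sum_bp(b)\,\lambda K_b(a,c)\qquad\text{and}\qquad(1-2\epsilon)\sum_a\theta_\sigma(a)\sum_bp(b)\,L_b(a).$$
Flipping bit $j$ of $a$ has the same effect on $K_b$ and $L_b$ as a permutation of $\mathfrak X_B$. This permutation swaps $v^0_j$ with $v^1_j$ in links, and flips $a'_j$ in spikes and switches. Since $B$ is uniform, the inner sums do not depend on $a$, and $\theta_\sigma$ drops out. □

### 4.4 THE LOWER BOUND

We can now prove the first main result.

**Theorem 1** *The target is recoverable in $\mathcal G_\infty$, but every formula for it, of any depth, has worst-case error at least 1.*

*Proof:* Recoverability is Lemma 2. Given a formula for the target, sum out all its free indices except $a$. This yields a formula $F(a)$ for $p(A)$ whose error is no larger.

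By Lemma 7, $F$ satisfies the hypothesis of Lemma 3 for some $m$ that depends only on $F$. Take $N=2\cdot3^m$. States of $A$ have no locations, so $F(a)$ is the same under every $p_\sigma$.

Fix $q$ and let $n$ be a multiple of $q$. For $k=1,\dots,q$, choose $\sigma^k$ with exactly $kn/q$ entries equal to $+1$. Under $\theta_{\sigma^k}$, the fraction of ones in $A$ has variance at most $1/(4n)$. Its $q$ means are distinct and do not depend on $n$, because $\gamma$ depends only on $N$.

For large $n$, Chebyshev's inequality therefore gives disjoint events $\mathcal E_k\subseteq\mathfrak X_A$ with $p_{\sigma^k}(\mathcal E_k)\ge1-3\epsilon$. By Lemma 1, the worst-case error is at least $1-3\epsilon-2/q$. Both $\epsilon$ and $q$ were arbitrary. □

## 5 THE DEPTH OF MID

Fix $d\ge1$. The graph $\mathcal G_d$ has observed variables $O_1,\dots,O_d$, and missing variables $W_1,\dots,W_d$ and $Z_1,\dots,Z_{d+1}$. Write $R_j=R_{W_j}$, $\mathbf R=(R_1,\dots,R_d)$ and $T_j=R_{Z_j}$.

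| Vertex | Parents |
|---|---|
| $W_j$ | none |
| $Z_j$ | $Z_{<j}$ |
| $O_j$ | $W_{\le j}$, and all of $\mathbf Z$ if $j=1$ |
| $R_j$ | $\mathbf Z,\ R_{<j}$ |
| $T_j$ | $O_{<j},\ \mathbf R,\ T_{>j}$, and $W_j$ if $j\le d$ |

### 5.1 RECOVERABILITY

**MID** calls a subroutine **DIR** for each indicator [14, Algorithm 1]. **DIR** takes the first of the following steps that applies.

1. It succeeds if the indicators of all missing parents of the given indicator are neither its parents nor its descendants.
2. It passes to the smallest ancestral set that contains the indicator and the proxies of all missing members of the set, if this is a proper subset.
3. If the latent projection that hides the missing variables has several districts, it passes to the *clan* of the indicator. This is its district together with the missing variables attached to that district. Indicators that point into the clan from outside are set to 0, and their variables become observed.

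**Lemma 8** ***MID*** *succeeds on $\mathcal G_d$, and the target is given exactly by a formula of depth $d$.*

*Proof:* Let *stage $j$* be the subproblem on $\mathbf Z,\mathbf R,T_{\le j},W_{\le j},O_{<j}$, in which $Z_{>j}$ are observed and the other missing variables keep their proxies. Stage $d+1$ is $\mathcal G_d$.

The call for $T_{d+1}$ succeeds at once. For any other indicator at stage $j$, step 1 fails, and the ancestral set in step 2 is the whole stage. There are two districts. One consists of $T_j$ and, if $j\le d$, of $S_{W_j}$. The other is connected through the missing variables $Z_{\le j}$ and $W_{<j}$.

For the indicator $T_j$, step 3 reveals $W_j$, and step 1 then succeeds. For the others, step 3 sets $T_j=0$ and reveals $Z_j$. If $j\ge2$, step 2 next removes the childless $O_{j-1}$, which leads to stage $j-1$. If $j=1$, all of $\mathbf Z$ is now observed, and step 1 succeeds for each $R_i$.

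For the formula, let $p_j$ be obtained from $p$ by deleting the factors of $T_{>j}$ and setting these indicators to 0. Fix $\mathbf r$ and $\mathbf z$, and put
$$F_{j,i}=p_j(\mathbf r,o_{<j},T_i=\dots=T_j=0)\quad(1\le i\le j),\qquad F_{j,0}=p_j(\mathbf z,\mathbf r,o_{<j},T_{\le j}=0).$$
The $F_{d+1,i}$ are manifest probabilities.

Once $O_{\ge j}$ are summed out of $p_j$, the variable $W_j$ occurs only in its own factor and in that of $T_j$. Summing these two factors over $w_j$ gives $F_{j,j}/p(\mathbf r,o_{<j})$. Hence
$$F_{j-1,i}=\sum_{o_{j-1}}p(\mathbf r,o_{<j})\frac{F_{j,i}}{F_{j,j}}\quad(j\ge2,\ i<j),\qquad p(\mathbf z,\mathbf r)=p(\mathbf r)\frac{F_{1,0}}{F_{1,1}}.$$
So the propensities of $\mathbf R$ have formulas of depth $d$. At $\mathbf R=\mathbf 0$ all parents of $T_j$ are observed, so its propensity there has depth 0. □

### 5.2 A FAMILY OF LAWS

We show that these nested ratios can evaluate a tree of NOR gates, while the entries of the manifest depend only on its bottom level.

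Fix finite sets $L_1,\dots,L_{d+1}$, a map $\ell:L_1\to\mathbb Z_q$, an array $g:\prod_jL_j\to\{0,1\}$, and $\rho,\epsilon\in(0,1)$. The variable $O_j$ takes values in $L_j$. The last coordinate $o_{d+1}$ is auxiliary. Put
$$c_j(y)=y+\rho^j(1-y),\qquad \varphi_j(y)=\rho^j(1-y)/c_j(y).$$
Let $y(o_{\le d+1})=g(o_{\le d+1})$. For $j=d+1,\dots,2$, let $y(o_{<j})=\varphi_j(\bar y_j)$, where $\bar y_j$ is the average of $y(o_{\le j})$ over $o_j$.

Define $P_{i,i-1}=1$ and $P_{i,j}(y)=c_j(y)\,P_{i,j-1}(\varphi_j(y))$. By induction, these functions are affine and positive on $[0,1]$. Therefore
$$\operatorname{avg}_{o_j}P_{i,j}(y(o_{\le j}))=c_j(\bar y_j)\,P_{i,j-1}(y(o_{<j}))\qquad(i\le j,\ j\ge2).\tag{3}$$

Let $\chi(a\mid o_1)$ be the distribution on $\mathbb Z_q$ proportional to 1 at $a=\ell(o_1)$ and to $\rho$ elsewhere. Let $\theta(a)$ be the distribution proportional to $\sum_{o_1}c_1(y(o_1))\,\chi(a\mid o_1)$.

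**The target.** The $Z_j$ take values in $\mathbb Z_q$, and are uniform given $A=\sum_jZ_j$. Other mechanisms depend on them only through $A$. Set $p(a,\mathbf R=\mathbf 1)=(1-\epsilon)\theta(a)$, and spread the remaining mass uniformly over the other pairs $(a,\mathbf r)$.

Fix $\beta>1$. For $i<j\le d$, let $V_{j,i}$ be independent variables with values in $\{1/\beta,\beta\}$ and mean 1. Put $X_1=A$, and $X_j=(V_{j,i})_{i<j}$ for $j\ge2$. Let $U_j$ be an independent uniform map from the range of $X_j$ to $L_j$, and let
$$W_j=\big(U_j,(V_{k,j})_{k>j}\big).$$
Let $O_j=U_j(X_j)$ with probability $1-\eta$, and let it be uniform otherwise.

**The indicators $T_j$.** Put $\alpha_1(o_1;a)=c_1(y(o_1))\chi(a\mid o_1)/\theta(a)$. For $2\le j\le d$, put
$$M_{j,i}=\frac{P_{i,j}(y(o_{\le j}))}{P_{i,j-1}(y(o_{<j}))},\qquad \alpha_j(o_{\le j};X_j)=M_{j,j}+\sum_{i<j}(M_{j,i}-M_{j,i+1})\prod_{l=i}^{j-1}\psi(V_{j,l}),$$
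where $\psi(V)=(V-1)/\operatorname{Var}V$. Since $\mathbb E\,\psi(V)=0$ and $\mathbb E\,V\psi(V)=1$, we have
$$\mathbb E\Big[\alpha_j\prod_{l=i}^{j-1}V_{j,l}\Big]=M_{j,i}.\tag{4}$$

As $\beta\to\infty$, $\psi(V)$ tends to $1[V=\beta]$, so each value of $\alpha_j$ tends to one of the $M_{j,i}$. Thus $\alpha_j>0$ for large $\beta$. The average $\bar\alpha_j$ of $\alpha_j$ over $o_j$ does not depend on $X_j$. This follows from (3) for $j\ge2$, and from the definition of $\theta$ for $j=1$.

For small $\eta$, the function
$$f_j(U_j,o_{<j})=\bar\alpha_j\prod_x\frac{\alpha_j(o_{<j},U_j(x);x)-\eta\bar\alpha_j}{(1-\eta)\bar\alpha_j}$$
is positive. The factors in the product are independent with mean 1, so
$$\mathbb E_{U_j}\big[f_j\cdot p(o_j\mid U_j,X_j=x)\big]=\alpha_j(o_{\le j};x)/|L_j|.\tag{5}$$

When $\mathbf R=\mathbf 1$ and $T_{>j}=0$, give $T_j$ the propensity $\lambda f_j\prod_{k>j}V_{k,j}$ if $j\le d$, and $\lambda c_{d+1}(\bar y_{d+1})$ if $j=d+1$. In all other cases give it the propensity $1/2$. For small $\lambda$ this defines a law. The same $\beta,\eta,\lambda$ serve all of the finitely many arrays $g$.

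**Lemma 9** *For $\mathbf o=o_{\le d}$ and $1\le i\le d+1$,*
$$p(\mathbf o,T_{\ge i}=0\mid\mathbf R=\mathbf 1)=\frac{\lambda^{d+2-i}}{\prod_{j\le d}|L_j|}\operatorname{avg}_{o_{d+1}}P_{i,d+1}\big(g(\mathbf o,o_{d+1})\big).$$
*Moreover, $p(a\mid\mathbf o,T_{\ge1}=0,\mathbf R=\mathbf 1)=\chi(a\mid o_1)$.*

*Proof:* Condition on $A=a$, and average over each $U_j$. This contributes $1/|L_j|$ for $j<i$, and (5) for $j\ge i$. Then average over the independent vectors $X_2,\dots,X_d$ using (4).

The ratios $M_{j,i}$ telescope to $P_{i,d}(y(\mathbf o))$. When $i=1$, the factor $\alpha_1$ supplies the first term of this product and an extra factor $\chi(a\mid o_1)/\theta(a)$. Multiply by the propensity of $T_{d+1}$, apply (3), and weight by $\theta(a)$. □

Lemma 9 determines the manifest on $\mathbf R=\mathbf 1$. Once some $T_i$ equals 1, the indicators $T_{<i}$ are fair coins. The observed $Z_j$ then form a proper subset of $\mathbf Z$, so they are uniform and independent of everything else observed. On $\mathbf R\ne\mathbf 1$, the manifest does not depend on $g$.

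### 5.3 FORESTS THAT SHALLOW FORMULAS CANNOT SEPARATE

Fix $m$ and $N\ge(m+1)2^{m+1}$. Put $n_0=1$, and $n_h=m+1$ for $h\ge1$. A vertex of height $h$ has a *color* in $\{0,\dots,n_h\}$. A vertex of height $h\ge1$ and color $s$ has
$$N\cdot1[t>0]+s(-1)^t\binom{n_{h-1}}{t}\tag{6}$$
children of color $t$. Its total number of children does not depend on $s$. It has color 0 exactly when none of its children does.

Consider forests with $q$ roots of height $d+1$, named by $\mathbb Z_q$. Let $L_j$ be the set of vertices of height $d+1-j$.

The *span* of a tuple of vertices consists of their ancestors, themselves included, and all roots. The *$h$-pattern* of the tuple is the isomorphism class of its span, with the tuple, the root names, and the colors at heights at most $h$ marked.

A *forest expression* has indices that range over the sets $L_j$. It is built by rules 2 and 3 from functions of 0-patterns, which have depth 0.

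**Lemma 10** *Let $h\le d$. The value of a forest expression with at most $m$ indices and depth at most $h$ is determined by the $h$-pattern of its arguments, whatever the colors of the roots.*

*Proof:* By induction it suffices to prove the following for $h\ge1$. The number of tuples $\mathbf y$ for which $(\mathbf x,\mathbf y)$ has a given $(h-1)$-pattern depends only on the $h$-pattern of $\mathbf x$.

For a branch $Q$ of the given pattern, let $e_Q(t)$ count its embeddings into the subtree of a vertex of color $t$ and the same height. Embeddings send root to root and respect marked colors. By inclusion and exclusion, the number of ways to embed $Q_1,\dots,Q_k$ at distinct members of a set $\mathcal S$ of siblings is a fixed polynomial, of degree at most $k$, in the sums
$$\sum_{u\in\mathcal S}\prod_{i\in I}e_{Q_i}(\mathrm{color}(u)),\qquad\emptyset\ne I\subseteq\{1,\dots,k\}.\tag{7}$$

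The counts (6) are affine in the color of the parent. So if $Q$ has height $h$, then $e_Q(t)$ is a polynomial whose degree is at most the number of children of its root. The pattern has at most $m$ vertices of height $h-1$. Hence, for branches of height $h$, the product in (7) has degree at most $m$.

Since $\sum_t(-1)^t\binom{m+1}{t}t^e=0$ for $e\le m$, the sum (7) over all children of a vertex of height $h+1$ does not depend on the color of that vertex. It follows that $e_Q$ is constant for branches of height $h+1$, and by induction for all higher branches.

The number of tuples $\mathbf y$ is a product over the vertices $v$ in the span of $\mathbf x$. The factor for $v$ counts embeddings of the new branches at $v$ into children of $v$ outside that span. Each sum (7) is thus a sum over all children, minus the terms for children in the span. There are three cases.

* If $v$ has height at most $h$, the $h$-pattern gives its color and the colors of the excluded children.
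* If $v$ has height $h+1$, the full sum is constant, and the $h$-pattern gives the colors of the excluded children.
* If $v$ is higher, all terms are constant. □

### 5.4 THE LOWER BOUND

**Theorem 2** *For every $d\ge1$ the following hold in $\mathcal G_d$.*

*(a)* ***MID*** *succeeds, and the target is given exactly by a formula of depth $d$.*

*(b) Every formula of depth less than $d$ for the target has worst-case error at least 1.*

*(c) No formula of depth less than $d$ is exact on all laws whose propensities all lie in $[1/3,2/3]$.*

*Proof:* Part (a) is Lemma 8.

Let $F$ have depth less than $d$, and fix $q$. In *forest $k$*, root $k$ has color 1 and the other roots have color 0. Let $\ell(o_1)$ be the name of the root above $o_1$.

If $o_{\le d+1}$ is a descending path, let $g=1$ exactly when its last vertex has color 0. Otherwise let $j$ be least such that $o_j$ is not a child of $o_{j-1}$, and let $g=(d+1-j)\bmod2$. Every $\varphi_i$ exchanges 0 and 1, so $y(o_{\le j})=0$ in this case. Let $p^k$ be the law of Section 5.2 for forest $k$.

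A state of any variable is a tuple of vertices together with a value in a finite set. The length of the tuple and the size of the set depend only on $d$ and $q$. We treat each value in the finite set separately.

By Lemma 9 and the remarks after it, each manifest probability is a forest expression of depth at most 1, the same for all $k$. So $F$ is a forest expression of depth at most $d$. Its number of indices $m$ depends only on $F$, $d$ and $q$. Use this $m$ in (6).

Identify the $q$ forests so that their colors below the roots agree, except in the subtrees of $2^m$ children of each root. Call a state $(\mathbf z,\mathbf w,\mathbf o)$ *good* if it mentions no vertex in these subtrees. By Lemma 10, the value of $F$ at a good state is the same under every $p^k$. A state mentions at most $m$ vertices, each uniform on its layer. So it is good with probability at least $1-2^m/N$. Choose $N$ to make this close to 1.

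For (b), let $\rho\to0$. Consider a descending path that ends at $v\in L_j$. We claim that $y\to1$ if $v$ has color 0, and that $y=O(\rho^{j+1})$ otherwise. This holds for leaves. Assume it for $L_j$, and take $v\in L_{j-1}$.

* If $v$ has color 0, then no child does. So $\bar y_j=O(\rho^{j+1})$, and $\varphi_j(\bar y_j)\to1$.
* Otherwise some child has color 0. So $\bar y_j$ is bounded away from 0, and $\varphi_j(\bar y_j)=O(\rho^j)$.

In forest $k$, the only vertex of color 0 in $L_1$ lies below root $k$. Hence $\theta(k)\to1$. Let $\mathcal E_k$ be the set of good states with $A=k$. For large $N$ and small $\rho$ we have $p^k(\mathcal E_k)\ge1-3\epsilon$. Lemma 1 gives (b).

For (c), take $q=2$, $\lambda=\eta=1/2$ and $\epsilon=1-2^{-d}$. Take $\beta>1$ with $\beta^d\le1.1$, and let $\rho\to1$ from below. Then $\theta$ tends to the uniform distribution, and all $M_{j,i}$, $\alpha_j$ and $f_j$ tend to 1. So for $\rho$ near 1 the construction again gives laws, and all propensities lie in $[1/3,2/3]$. It remains to show that the two targets differ at good states.

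At height $h$, let $y_t$ be the value of $y$ on a descending path that ends in color $t$. Put
$$\Delta_h=\sum_t(-1)^t\binom{n_h}{t}y_t.$$
Then $\Delta_0=1$. By (6), $\Delta_{h+1}$ is, up to sign, a finite difference of order $m+1$ of $\varphi_j$ with step $\Delta_h/|L_j|$, where $j=d+1-h$. The function $\varphi_j$ is fractional linear and not affine, so none of its derivatives vanishes on $[0,1]$. By the mean value theorem and induction, $\Delta_d\ne0$.

The sums of $c_1(y(o_1))$ below the two roots differ by $(1-\rho)\Delta_d$. Hence $\theta(0)\ne\theta(1)$, and the two forests exchange these values. The kernel $p(\mathbf w,\mathbf o\mid\mathbf z)$ is the same in both laws. So the targets differ at every state, while $F$ agrees at the good ones. □

Each recursive call of **DIR** removes a vertex and adds at most one to the depth. The depth of the output of **MID** is therefore at most linear in the number of variables. By Theorem 2, this order is optimal.

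## 6 DISCUSSION AND CONCLUSIONS

The conclusions of [14] observe that the classical taxonomy of missingness is too coarse to describe recoverability. The least depth of an exact formula is a finer classification, and it does not refer to any particular algorithm. Every value $0,1,2,\dots,\infty$ occurs among recoverable graphs without hidden variables, and every finite value occurs among graphs that **MID** handles.

Theorem 1 shows that a complete recovery algorithm must sometimes return something other than a formula. Lemma 2 suggests one useful addition: solving for weights that enforce a Verma constraint, with as many unknowns as there are states. Such steps, and iterations run to convergence, lie outside Definition 1.

Some restriction on the names of states is unavoidable. An aggregate that could see them could collect the whole manifest and compute anything. The lower bounds are also worst-case statements, proved on highly symmetric laws. Our laws with error near 1 use small propensities, and Theorem 2(c) excludes only exact formulas. We leave open how well formulas can approximate the target when propensities are bounded away from zero, and which recoverable graphs have finite depth.
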